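# Optimality of Myopic Policy for Restless Multi-Armed Bandits with Arbitrary Affine Jumps

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study $n$ independent and identical restless arms with states in an interval. One arm is played at each time, and its expected reward is an increasing affine function of its state. The other arms move by a nondecreasing affine map. Existing proofs that the myopic policy is optimal in this setting require the played arm to land above or below all the other arms. We ask whether it matters where the played arm lands, and show that it does not. The myopic policy is optimal for every jump distribution that is affine in the current state. The jumps may have any support and need not be monotone, and no condition is placed on the slopes, the discount factor or the horizon. With binary rewards, the myopic policy maximizes the total reward in the stochastic order. When idle arms also earn affine rewards, either always playing the highest state or always playing the lowest state is optimal for the discounted infinite-horizon problem, and one inequality decides which.**

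## I. Introduction

In a restless multi-armed bandit (RMAB), a player repeatedly chooses among arms whose states change whether or not they are played [1]. The general problem is PSPACE-hard [2], and exact solutions are rare. Many of the known ones state that the *myopic* policy, which maximizes the immediate reward, is optimal for some family of identical arms. See [3, Sec. 7] for a survey.

The basic family consists of two-state Markov chains that are observed only when played. For positively correlated chains the myopic policy is a round robin [4], and it is optimal for any number of arms [5]. This has been extended to multiple plays [6] and to time-inhomogeneous chains [7]. Under further conditions it also holds for multi-state chains [8] and noisy observations [9]. In these results, playing an arm does not affect its underlying chain.

The two results closest to ours let the action affect the dynamics. In the model of Mansourifard, Javidi and Krishnamachari [10], a played arm in state $s\in[s_0,s_{max}]$ earns $R(s)$. It then moves to $s_{max}$ with probability $p(s)$ and to $s_0$ otherwise, while idle arms move to $\tau(s)$. Their theorem assumes that $p$, $R$ and $\tau$ are increasing and affine, and that $\tau$ is a contraction with slope at most $1/[\beta(1+\beta(p(s_{max})-p(s_0)))]$, where $\beta$ is the discount factor. Iannello, Simeone and Spagnolini [11] treat two-state arms whose active and passive transition matrices satisfy $P^a_{11}\le P^a_{01}\le P^p_{01}\le P^p_{11}$.

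In [4]–[6], [10] and [11], the played arm re-enters the ranking of the arms at the top or at the bottom. The myopic policy therefore runs through a fixed cyclic list, and the analysis rests on that list. The formulation of [10] separates the jump of the played arm from the motion of the idle arms, and so it raises a question: *which jumps keep the myopic policy optimal?* The arm might land at a random place in the middle of the ranking, or a high state might tend to jump lower than a low one.

We prove that every affine jump law does. For a single play, this contains the optimality theorems of [10] and [11] and the positively correlated case of [5], and it strengthens them to stochastic optimality. In the model of [10], neither the slope bound nor the monotonicity of $p$ is needed. For two-state arms with a positively correlated passive chain, the active matrix can be arbitrary.

Since there is no list to reorder, the proof exchanges two random blocks of plays. Exchanging blocks is a classical method for rested bandits [12]. Our main step is to define the blocks by a moving threshold, which makes their laws independent of the other arms even though those arms are restless.

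Section II gives the model and Section III the dynamic program. Section IV proves the main theorem. Section V derives consequences and shows that the hypotheses cannot simply be dropped. Section VI concludes.

## II. Problem Formulation

There are $n\ge 2$ arms, and one is played at each time $t=1,\dots,T$. We rescale the state interval to $[0,1]$ and write $s_j(t)$ for the state of arm $j$. Fix a map $\tau:[0,1]\to[0,1]$ and two *arbitrary* Borel probability measures $\mu_0,\mu_1$ on $[0,1]$. Given the past, one step proceeds as follows:

- The played arm, in state $s$, produces an outcome $\xi\in\{0,1\}$. The outcome is a success, $\xi=1$, with probability $s$.
- The next state of that arm is drawn from $\mu_\xi$.
- Every other arm moves from its state $s$ to $\tau(s)$.

The player sees all states and outcomes. Policies may be randomized and may depend on the whole history.

The jump law of the played arm is thus

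$$K(s,\cdot)=s\mu_1+(1-s)\mu_0. \tag{1}$$

Every transition kernel that is affine in $s$ has this form, with $\mu_i=K(i,\cdot)$. If a model specifies only $K$ and an expected reward $R(s)$, the outcomes can be added as auxiliary variables. Revealing them only enlarges the class of competing policies, and the myopic policy does not use them.

The model of [10] is the case $\mu_i=p(i)\delta_1+(1-p(i))\delta_0$. A two-state arm that is observed when played is the case $\mu_i=\delta_{P^a_{i1}}$ and $\tau(s)=sP^p_{11}+(1-s)P^p_{01}$, where $s$ is the belief that the arm is good.

Let $N_T$ be the number of successes in the first $T$ plays. For a nondecreasing function $\varphi$, the problem is

$$\max_\pi E^\pi[\varphi(N_T)]. \tag{2}$$

A policy that solves (2) for every such $\varphi$ maximizes $P(N_T\ge k)$ for all $k$. Discounted and average rewards are treated in Section V.

## III. Optimal Policy and the Myopic Policy

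We index the value functions by the binary word $w$ of past outcomes. Its length is $|w|$, and juxtaposition denotes concatenation. Let $V_w(\bar s)$ be the optimal value at the state vector $\bar s$. Let $Q_w(x;\bar z)$ be the value of playing an arm in state $x$, when the other arms are in states $\bar z$, and continuing optimally. The map $\tau$ acts on vectors coordinatewise.

For $|w|\ge T$, both functions are defined to be the constant $\varphi(k)$, where $k$ is the number of ones among the first $T$ letters of $w$. The dynamic programming equations are

$$Q_w(x;\bar z)=x\int V_{w1}(u,\tau\bar z)\,\mu_1(du)+(1-x)\int V_{w0}(u,\tau\bar z)\,\mu_0(du), \tag{3}$$

$$V_w(\bar s)=\max_{j}\,Q_w(s_j;\bar s_{-j}), \tag{4}$$

where $\bar s_{-j}$ omits coordinate $j$. With our convention, these equations hold for words of every length.

The function $V_w$ is symmetric in its arguments, and $Q_w$ is symmetric in $\bar z$. For $|w|\le T$, both depend on $w$ only through its length and its number of ones.

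A policy that always attains the maximum in (4) is optimal. The myopic policy plays an arm in

$$\arg\max_j s_j(t), \tag{5}$$

with ties broken arbitrarily. It does not depend on $T$ or $\varphi$.

## IV. Optimality of Myopic Policy

Our only two conditions concern the idle arms:

*C1:* $\tau$ is nondecreasing.

*C2:* $\tau$ is affine.

Since $\tau$ maps $[0,1]$ into itself, we can write $\tau(s)=\lambda s+(1-\lambda)c$ with $\lambda,c\in[0,1]$. Put $\alpha_j=\tau^j(0)$ and $\theta_j=\tau^j(1)$. For $j\ge1$,

$$\tau^j x=(1-x)\alpha_j+x\theta_j,\qquad \alpha_j=c(1-\lambda^j),\qquad 1-\theta_j=(1-c)(1-\lambda^j). \tag{6}$$

Hence $\theta_j$ is nonincreasing in $j$, $\alpha_j\le c$, and

$$\alpha_j(1-\theta_k)=\alpha_k(1-\theta_j). \tag{7}$$

The function $Q_w(x;\bar z)$ is affine in $x$. By *C2* and backward induction in (3) and (4), both $Q_w$ and $V_w$ are continuous, and convex in each coordinate separately. This is the usual convexity argument for partially observed problems [13].

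**Theorem:** Under *C1* and *C2*, for all $\mu_0,\mu_1,n,T$, all nondecreasing $\varphi$, all words $w$ and all $\bar r\in[0,1]^{n-2}$,

$$Q_w(x;y,\bar r)\ge Q_w(y;x,\bar r)\qquad\text{whenever }x\ge y. \tag{8}$$

Consequently, from every initial state, the myopic policy maximizes $P(N_T\ge k)$ for all $T$ and $k$ simultaneously.

*Proof:* We use backward induction on $|w|$. We first define two blocks of plays and state the induction hypothesis. Lemma 1 compares the two orders of these blocks, Lemma 2 expresses $Q_w$ through them, and Lemma 3 is a consequence of convexity. Lemmas 4 and 5 carry the auxiliary parts of the hypothesis one step back. We then prove (8).

*Runs.* After one arm has been played $j$ times in a row, every other arm has state at most $\theta_j$. This suggests the following construction.

For $i\in\{0,1\}$, set $\xi_0=i$. For $j\ge1$, draw $U_j$ from $\mu_{\xi_{j-1}}$, and then draw $\xi_j\in\{0,1\}$ with mean $U_j$. Define

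$$\nu=\inf\{j\ge1:U_j\le\theta_j\},\qquad \nu'=\min(\nu,T+1).$$

The *run of type $i$* has word $\xi_0\cdots\xi_{\nu'-1}$, length $\nu'\ge1$, and end state $\min(U_{\nu'},\theta_{\nu'})$.

Let $(S,\sigma,Y)$ be the word, length and end state of a run of type 1. Let $(F,\rho,Z)$ be those of an independent run of type 0. By construction,

$$Y\le\theta_\sigma,\qquad Z\le\theta_\rho. \tag{9}$$

The run of type 1 determines an affine map $\psi:[0,1]\to[0,1]$ by

$$\psi(x)=\begin{cases}\tau^\sigma x&\text{if }Y\ge\alpha_\sigma,\\ Y&\text{if }Y<\alpha_\sigma.\end{cases}$$

It satisfies

$$\psi(0)=\min(Y,\alpha_\sigma),\qquad Y\le\psi(1),\qquad \psi(\tau^jx)\le\tau^j\psi(x). \tag{10}$$

The last relation is an equality when $Y\ge\alpha_\sigma$. Otherwise it reads $Y\le\tau^jY$, which holds because $Y<\alpha_\sigma\le c$.

*Induction hypothesis.* For a word $w$, consider the following statements, each for all values of the states. Expectations are taken over the runs.

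- *H1:* Inequality (8) holds. In particular, $V_w(x,\bar z)=Q_w(x;\bar z)$ if $x\ge\max\bar z$.
- *H2:* $V_w$ is nondecreasing in each coordinate.
- *H3:* $Q_w(g(0);\bar z)\ge E\,V_{wF}(g(Z),\tau^\rho\bar z)$ for every affine $g:[0,1]\to[0,1]$.
- *H4:* $V_w(x,\bar z)\le E\,V_{wS}(\psi(x),\tau^\sigma\bar z)$.

Statement *H4* bounds the cost of delaying the arms, and plays the role that [5, Lemma 3] plays for a round robin.

For $|w|\ge T$ all four statements are trivial, since all the values involved equal the same constant. Fix $t<T$ and assume that they hold for all words longer than $t$.

We will often apply a statement at a word and states that are determined by one run. In that case we condition on that run and use the other run in the statement. This is valid because the two runs are independent.

**Lemma 1:** For every word $w$ and every state vector $\bar X$ that is a measurable function of the two runs,

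$$E\,V_{wSF}(\bar X)\ge E\,V_{wFS}(\bar X).$$

*Proof:* We may assume $h=T-|w|\ge1$. Let $k$ be the number of ones in $w$. If $\sigma+\rho\le h$, then $V_{wSF}$ and $V_{wFS}$ are the same function. On the event $\mathcal E=\{\sigma+\rho>h\}$ they are the constants $\varphi(k+A)$ and $\varphi(k+B)$, where $A$ and $B$ count the ones among the first $h$ letters of $SF$ and $FS$, respectively.

It suffices to prove a polynomial identity

$$E[\eta^A-\eta^B;\mathcal E]=(\eta-1)\sum_m d_m\eta^m\qquad\text{with all }d_m\ge0. \tag{11}$$

Indeed, the linear map $\eta^m\mapsto\varphi(k+m)$ then shows that the required difference equals $\sum_m d_m[\varphi(k+m+1)-\varphi(k+m)]\ge0$.

Truncation at $T+1$ does not affect (11), so we work with the untruncated length $\nu$. Write $E_i$ for expectation when $\xi_0=i$, and put $m_j=\zeta^j\eta^{\xi_0+\dots+\xi_{j-1}}$, with $m_0=1$. Define formal power series in $\zeta$ by

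$$P_{il}=\sum_{j\ge0}E_i[m_j;\ \nu>j,\ \xi_j=l],\qquad P_i=P_{i0}+P_{i1},\qquad G_i=\sum_{j\ge1}E_i[m_j;\ \nu=j].$$

Summing $E_i[m_{j+1};\nu>j]$ over $j$ in two ways gives $\zeta P_{i0}+\zeta\eta P_{i1}=P_i-1+G_i$. Therefore

$$1-G_i=(1-\zeta)P_{i0}+(1-\zeta\eta)P_{i1}.$$

Splitting according to whether $\sigma>h$ shows that $E[\eta^A;\mathcal E]$ is the coefficient of $\zeta^h$ in $P_1+G_1P_0$. Likewise, $E[\eta^B;\mathcal E]$ is that coefficient in $P_0+G_0P_1$. The difference of these series is

$$P_1(1-G_0)-P_0(1-G_1)=\zeta(\eta-1)\,(P_{00}P_{11}-P_{01}P_{10}).$$

It remains to show that the last factor has nonnegative coefficients. We use tail switching, a standard device for determinants of walk generating functions (see, e.g., [14]). Our weights depend on time, so the direction of the switch matters. Put

$$M_j(i,1)=\int_{(\theta_j,1]}u\,\mu_i(du),\qquad M_j(i,0)=\int_{(\theta_j,1]}(1-u)\,\mu_i(du).$$

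These numbers are nonnegative and nondecreasing in $j$. The series $P_{il}$ is the total weight of all walks on $\{0,1\}$ from $i$ to $l$, where the walk $(i_0,\dots,i_q)$ has length $q$ and weight

$$\prod_{j=1}^q\zeta\,\eta^{i_{j-1}}M_j(i_{j-1},i_j).$$

Take a walk $\omega$ from 0 to 1 and a walk $\omega'$ from 1 to 0.

- If $|\omega|\ge|\omega'|$, cut $\omega'$ at its last visit to 1 and append the tail to $\omega$.
- If $|\omega|<|\omega'|$, cut $\omega$ at its last visit to 0 and append the tail to $\omega'$.

In both cases we obtain a closed walk at 0 and a closed walk at 1, and the walk that received the tail is strictly longer. The tail begins at the last visit of this longer walk to the vertex other than its base point. Hence the original pair can be recovered, and the map is injective.

The map preserves the multiset of steps, so it preserves the powers of $\zeta$ and $\eta$. Each moved step is placed at a later position than before, so the coefficient does not decrease. Thus $P_{00}P_{11}$ dominates $P_{01}P_{10}$ coefficientwise, which proves (11). ■

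**Lemma 2:** For $|w|\ge t$,

$$Q_w(1;\bar z)=E\,V_{wS}(Y,\tau^\sigma\bar z),\qquad Q_w(0;\bar z)=E\,V_{wF}(Z,\tau^\rho\bar z).$$

*Proof:* For the run of type $i$, let $D_j=V_{w\xi_0\cdots\xi_{j-1}}(U_j,\tau^j\bar z)$. By (3), $Q_w(i;\bar z)=E\,D_1$. On $\{\nu>j\}$ we have $U_j>\theta_j\ge\max\tau^j\bar z$. On this event, *H1* and (3) give

$$D_j=E[D_{j+1}\mid \xi_0,U_1,\dots,\xi_{j-1},U_j].$$

Since $\nu'$ is a bounded stopping time, $E\,D_1=E\,D_{\nu'}$. The end state can differ from $U_{\nu'}$ only when $\nu'=T+1$, and then the value does not depend on the state. ■

**Lemma 3:** For $|w|>t$, $0\le v\le u\le1$ and $q\in[0,1]$,

$$qV_w(u,\bar z)+(1-q)Q_w(v;\bar z)\le V_w(qu+(1-q)v,\bar z).$$

*Proof:* The function $e(x)=V_w(x,\bar z)-Q_w(x;\bar z)$ is convex and nonnegative, and $e(1)=0$ by *H1*. It is therefore nonincreasing. Put $x=qu+(1-q)v\le u$. The left side equals $Q_w(x;\bar z)+q\,e(u)$, which is at most $Q_w(x;\bar z)+e(x)$. ■

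**Lemma 4:** *H2* and *H3* hold for $|w|=t$.

*Proof:* We have

$$\begin{aligned}
Q_w(1;\bar z)&=E\,V_{wS}(Y,\tau^\sigma\bar z)\ \ge\ E\,Q_{wS}(Y;\tau^\sigma\bar z)&&\text{(12a)}\\
&\ge E\,V_{wSF}(Y,\tau^{\sigma+\rho}\bar z)&&\text{(12b)}\\
&\ge E\,V_{wFS}(Y,\tau^{\sigma+\rho}\bar z)&&\text{(12c)}\\
&=E\,V_{wF}(1,\tau^\rho\bar z).&&\text{(12d)}
\end{aligned}$$

Here (12a) uses Lemma 2 and (4). Step (12b) is *H3* at $wS$ with $g\equiv Y$, and (12c) is Lemma 1. Step (12d) uses Lemma 2 and *H1* at $wF$.

Let $g:[0,1]\to[0,1]$ be affine and put $x=g(0)$, so that $g(Z)\le x+(1-x)Z$. By (12), Lemma 2, convexity, and *H2* at $wF$,

$$Q_w(x;\bar z)\ge E\big[xV_{wF}(1,\tau^\rho\bar z)+(1-x)V_{wF}(Z,\tau^\rho\bar z)\big]\ge E\,V_{wF}(g(Z),\tau^\rho\bar z).$$

This is *H3*.

Next, (12) and *H2* at $wF$ give $Q_w(1;\bar z)\ge E\,V_{wF}(Z,\tau^\rho\bar z)=Q_w(0;\bar z)$. So $Q_w$ is nondecreasing in its first argument. It is nondecreasing in $\bar z$ by (3), *C1* and the induction hypothesis. Now (4) gives *H2*. ■

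**Lemma 5:** For $|w|\ge t$, *H4* holds, and

$$Q_w(x;\bar z)\le E\,V_{wS}\big(xY+(1-x)\psi(0),\ \tau^\sigma\bar z\big). \tag{13}$$

*Proof:* Apply in turn Lemma 2, *H4* at $wF$, Lemma 1, and *H3* at $wS$ with $g=\psi$:

$$\begin{aligned}
Q_w(0;\bar z)&=E\,V_{wF}(Z,\tau^\rho\bar z)\\
&\le E\,V_{wFS}(\psi(Z),\tau^{\sigma+\rho}\bar z)\\
&\le E\,V_{wSF}(\psi(Z),\tau^{\sigma+\rho}\bar z)\\
&\le E\,Q_{wS}(\psi(0);\tau^\sigma\bar z).
\end{aligned}$$

Together with Lemma 2 for $Q_w(1;\bar z)$, this gives

$$Q_w(x;\bar z)\le E\big[xV_{wS}(Y,\tau^\sigma\bar z)+(1-x)Q_{wS}(\psi(0);\tau^\sigma\bar z)\big].$$

Since $\psi(0)\le Y$, Lemma 3 yields (13).

To prove *H4*, we bound the value of each action at $(x,\bar z)$. For playing $x$, the bound follows from (13) and *H2*, because $xY+(1-x)\psi(0)\le\psi(x)$ by (10).

For playing another arm, write $\bar z=(y,\bar r)$, where $y$ is the state of that arm. First,

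$$Q_w(1;x,\bar r)=E\,V_{wS}(Y,\tau^\sigma x,\tau^\sigma\bar r)\le E\,V_{wS}(\theta_\sigma,\psi(x),\tau^\sigma\bar r). \tag{14}$$

On the event $Y\ge\alpha_\sigma$, the inequality follows from *H2* and $Y\le\theta_\sigma$. On its complement $\psi(x)=Y$, and it follows from symmetry, *H2* and $\tau^\sigma x\le\theta_\sigma$. Second,

$$\begin{aligned}
Q_w(0;x,\bar r)&=E\,V_{wF}(\tau^\rho x,Z,\tau^\rho\bar r)\\
&\le E\,V_{wFS}(\psi(\tau^\rho x),\tau^\sigma Z,\tau^{\sigma+\rho}\bar r)&&\text{(15a)}\\
&\le E\,V_{wSF}(\tau^\sigma Z,\tau^\rho\psi(x),\tau^{\sigma+\rho}\bar r)&&\text{(15b)}\\
&\le E\,Q_{wS}(\alpha_\sigma;\psi(x),\tau^\sigma\bar r).&&\text{(15c)}
\end{aligned}$$

Step (15a) is *H4* at $wF$. Step (15b) uses (10), *H2*, symmetry and Lemma 1. Step (15c) is *H3* at $wS$ with $g=\tau^\sigma$.

Add (14) and (15) with weights $y$ and $1-y$. Since $\alpha_\sigma\le\theta_\sigma$, Lemma 3 and (6) give

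$$Q_w(y;x,\bar r)\le E\,V_{wS}(\tau^\sigma y,\psi(x),\tau^\sigma\bar r).$$

By symmetry, this is the bound required for *H4*. ■

It remains to prove *H1* for $|w|=t$. We begin with $x=1$. By (7), (9) and (10),

$$(1-\theta_\rho)\psi(0)\le(1-\theta_\rho)\alpha_\sigma=\alpha_\rho(1-\theta_\sigma)\le\alpha_\rho(1-Y).$$

Hence, by (6),

$$\theta_\rho Y+(1-\theta_\rho)\psi(0)\le\tau^\rho Y. \tag{16}$$

By (9), an idle arm that starts at 1 has the highest state when a run ends. Lemma 2 and *H1* at $wS$ therefore give

$$Q_w(1;1,\bar r)=E\,Q_{wS}(\theta_\sigma;Y,\tau^\sigma\bar r). \tag{17}$$

The same reasoning at $wF$ gives the first line of

$$\begin{aligned}
Q_w(0;1,\bar r)&=E\,Q_{wF}(\theta_\rho;Z,\tau^\rho\bar r)\\
&\le E\,V_{wFS}(\tau^\rho Y,\tau^\sigma Z,\tau^{\sigma+\rho}\bar r)&&\text{(18a)}\\
&\le E\,V_{wSF}(\tau^\sigma Z,\tau^\rho Y,\tau^{\sigma+\rho}\bar r)&&\text{(18b)}\\
&\le E\,Q_{wS}(\alpha_\sigma;Y,\tau^\sigma\bar r).&&\text{(18c)}
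\end{aligned}$$

Step (18a) is (13) at $wF$, followed by (16) and *H2*. Step (18b) uses symmetry and Lemma 1. Step (18c) is *H3* at $wS$ with $g=\tau^\sigma$.

Adding (17) and (18) with weights $y$ and $1-y$, and then using (4) and Lemma 2, we obtain

$$Q_w(y;1,\bar r)\le E\,Q_{wS}(\tau^\sigma y;Y,\tau^\sigma\bar r)\le E\,V_{wS}(Y,\tau^\sigma y,\tau^\sigma\bar r)=Q_w(1;y,\bar r).$$

Finally, the function $x\mapsto Q_w(x;y,\bar r)-Q_w(y;x,\bar r)$ is affine minus convex, hence concave. It vanishes at $x=y$ and is nonnegative at $x=1$, so it is nonnegative on $[y,1]$. This proves (8) and completes the induction.

By (8), the myopic action always attains the maximum in (4). Taking $\varphi$ to be the indicator of $[k,\infty)$ gives the last assertion of the theorem. ■

## V. Consequences and Counterexamples

Let $X_t$ be the state of the arm played at time $t$. Both corollaries assume *C1* and *C2*.

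**Corollary 1:** Let $R$ be increasing and affine, and let $\gamma_1\ge\dots\ge\gamma_T\ge0$. The quantity $E\sum_{t=1}^T\gamma_tR(X_t)$ is maximized by the myopic policy and minimized by always playing a lowest state. In particular, the myopic policy is optimal for finite horizons with $0\le\beta\le1$, for the infinite horizon with $\beta<1$, and for the long-run average reward.

*Proof:* We may take $R(s)=s$. With $\gamma_{T+1}=0$,

$$\sum_{t=1}^T\gamma_tE\,X_t=\sum_{t=1}^T(\gamma_t-\gamma_{t+1})E\,N_t.$$

The myopic policy maximizes every term on the right. The infinite-horizon claims follow by taking limits, upper or lower in the case of the average reward.

For the minimum, replace each state $s$ by $1-s$ and interchange success and failure. The result is again a model of Section II, whose idle map $1-\tau(1-s)$ satisfies *C1* and *C2*. ■

Now suppose that the played arm earns an affine reward of slope $b_a$, and every idle arm earns an affine reward of slope $b_p$. The slopes may have any signs. Let $\Delta=\int u\,\mu_1(du)-\int u\,\mu_0(du)$.

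**Corollary 2:** For the infinite horizon with $\beta<1$, always playing a highest state is optimal if

$$b_a(1-\beta\lambda)\ge b_p(1-\beta\Delta),$$

and always playing a lowest state is optimal if the reverse inequality holds. If $b_a=b_p>0$, then for every finite horizon and every $\beta\le1$, the first rule is optimal when $\Delta\ge\lambda$ and the second when $\Delta\le\lambda$.

*Proof:* Let $\Sigma_t=\sum_js_j(t)$. Up to terms that do not depend on the policy, the reward at time $t$ is $(b_a-b_p)X_t+b_p\Sigma_t$, and

$$E\,\Sigma_{t+1}=\lambda E\,\Sigma_t+(\Delta-\lambda)E\,X_t+\text{const}.$$

Solving this recursion shows that the infinite-horizon objective is a constant plus

$$\frac{b_a(1-\beta\lambda)-b_p(1-\beta\Delta)}{1-\beta\lambda}\sum_{t\ge1}\beta^{t-1}E\,X_t.$$

If $b_a=b_p$, the finite-horizon objective is a constant plus $b_p(\Delta-\lambda)\sum_t\gamma_tE\,X_t$, where $\gamma_t=\beta^t\sum_{j=0}^{T-t-1}(\beta\lambda)^j$ is nonnegative and nonincreasing. Corollary 1 applies in both cases. ■

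The case $b_a=b_p$ includes the collapsing bandits of Mate et al. [15] with identical arms and one play. That paper gives conditions for indexability and for threshold policies in the single-arm problem.

None of the remaining assumptions can be deleted:

1. *Monotonicity of $\tau$.* For negatively correlated two-state channels, $K$ and $\tau$ are affine but $\tau$ is decreasing. The myopic policy can then fail with four arms [5, Sec. V].

2. *Affinity of $\tau$.* Let $\tau(s)=\max\{s,\min(s+\tfrac14,\tfrac12)\}$, which is nondecreasing and 1-Lipschitz. Take $\mu_1=\delta_0$, $\mu_0=\delta_{1/4}$, $T=3$ and initial states $(1,\tfrac12)$. The myopic policy has expected reward $1+\tfrac12+\tfrac14$. Playing arms $2,1,2$ gives $\tfrac12+1+\tfrac38$.

3. *Affinity of $K$.* Let $\tau\equiv0$, $K(1,\cdot)=\delta_0$ and $K(\tfrac12,\cdot)=\delta_1$. From $(1,\tfrac12)$ with $T=2$, the myopic policy earns $1$. Playing arm 2 twice earns $\tfrac32$.

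4. *One play at a time.* Let $\tau(s)=s$, $\mu_1=\delta_0$ and $\mu_0=\delta_1$, and play two arms at each time. From $(1,1,0)$ with $T=2$, the myopic policy earns $2+0$. Playing arms $\{1,3\}$ and then $\{2,3\}$ earns $1+2$.

## VI. Conclusion

For identical arms with nondecreasing affine idle dynamics, the optimality of the myopic policy does not depend on resets to extreme states, on monotone jumps, or on a round-robin structure. It holds for every affine jump law, and it holds in the stochastic order.

Our theorem concerns a single play, so it does not contain the multiple-play results of [6], [7] and [11]. The last example of Section V rules out an extension to multiple plays in full generality. We do not know whether one holds when $\mu_1$ stochastically dominates $\mu_0$. It would also be of interest to determine which jump laws keep the myopic policy optimal when $\tau$ is decreasing.

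## References

[1] P. Whittle, "Restless bandits: Activity allocation in a changing world," *Journal of Applied Probability*, vol. 25A, pp. 287–298, 1988.

[2] C. Papadimitriou and J. Tsitsiklis, "The complexity of optimal queuing network control," *Mathematics of Operations Research*, vol. 24, no. 2, pp. 293–305, 1999.

[3] J. Niño-Mora, "Markovian restless bandits and index policies: A review," *Mathematics*, vol. 11, art. 1639, 2023.

[4] Q. Zhao, B. Krishnamachari, and K. Liu, "On myopic sensing for multi-channel opportunistic access: Structure, optimality, and performance," *IEEE Transactions on Wireless Communications*, vol. 7, no. 12, 2008.

[5] S. Ahmad, M. Liu, T. Javidi, Q. Zhao, and B. Krishnamachari, "Optimality of myopic sensing in multichannel opportunistic access," *IEEE Transactions on Information Theory*, vol. 55, no. 9, pp. 4040–4050, 2009.

[6] S. Ahmad and M. Liu, "Multi-channel opportunistic access: A case of restless bandits with multiple plays," in *47th Allerton Conference on Communication, Control, and Computing*, pp. 1361–1368, 2009.

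[7] K. Liu, R. Weber, and Q. Zhao, "Indexability and Whittle index for restless bandit problems involving reset processes," in *IEEE Conference on Decision and Control*, 2011.

[8] Y. Ouyang and D. Teneketzis, "On the optimality of myopic sensing in multi-state channels," *IEEE Transactions on Information Theory*, vol. 60, no. 1, 2014.

[9] K. Liu, R. Weber, and C. Zhang, "Low-complexity algorithm for restless bandits with imperfect observations," arXiv:2108.03812.

[10] P. Mansourifard, T. Javidi, and B. Krishnamachari, "Optimality of myopic policy for a class of monotone affine restless multi-armed bandits," in *IEEE Conference on Decision and Control*, 2012.

[11] F. Iannello, O. Simeone, and U. Spagnolini, "On the optimal scheduling of independent, symmetric and time-sensitive tasks," arXiv:1112.1229.

[12] J. Gittins, "Bandit processes and dynamic allocation indices," *Journal of the Royal Statistical Society, Series B*, vol. 41, pp. 148–177, 1979.

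[13] R. Smallwood and E. Sondik, "The optimal control of partially observable Markov processes over a finite horizon," *Operations Research*, vol. 21, no. 5, pp. 1071–1088, 1973.

[14] S. Fomin, "Loop-erased walks and total positivity," *Transactions of the American Mathematical Society*, vol. 353, no. 9, pp. 3563–3583, 2001.

[15] A. Mate, J. Killian, H. Xu, A. Perrault, and M. Tambe, "Collapsing bandits and their application to public health interventions," in *Advances in Neural Information Processing Systems*, 2020.
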